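\documentclass{amsart}
\usepackage{amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\halt}{\mathsf{halt}}

\title{The state complexity of universal codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Filmus showed that every code of the natural numbers can be improved. We study what short codewords cost in memory, measured by the number of states that a deterministic one-way automaton uses to find the ends of the first $n$ codewords. Any prefix code within an additive constant of the prescribed lengths is allowed, and lower bounds hold for infinitely many $n$. For the lengths of Elias's $\delta$-code, $(4+o(1))\log\log n$ states are necessary and sufficient. For his $\omega$-code the answer is $(\frac12+o(1))(\log\log n)^2/\log^* n$. More generally, let $g$ be non-decreasing, unbounded and slowly varying. The second Elias successor of a code $c$ can be handled with $(\frac12+o(1))x^2/g(x)$ states, where $x\approx\log\log n$, if and only if $c$ can be improved by $(1-o(1))g$ bits. For arbitrary codes, $o(\log n)$ states suffice, and this is best possible.
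\end{abstract}

\maketitle

\section{Introduction} \label{sec:introduction}

A codeword of a prefix code tells its reader which number was sent, and also where the codeword ends. The first task takes about $\log n$ bits, and the remaining bits pay for the second. This paper asks how much memory the reader needs in order to find the end of a short codeword.

Elias~\cite{elias} constructed a sequence of increasingly concise codes, each obtained from the previous one by a successor operation $S$. It starts with the unary code $\alpha$, and $S^2(\alpha)$ is the $\delta$-code, of length $\log n+2\log\log n+O(1)$. His $\omega$-code is better than all of them. Filmus~\cite{filmus} proved that this process never has to stop: from any sequence of codes one can effectively obtain a code which is better than each of its members. He cautioned that the resulting codes might be inefficient. We show that in terms of memory some inefficiency is unavoidable, and we compute how much.

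Elias's codewords announce their length, so the reader has to count up to $\log n$. An alternative is to end each codeword with a flag, as in the codes of Lakshmanan~\cite{lakshmanan}, Apostolico and Fraenkel~\cite{af} and Wang~\cite{wang}. Yamamoto and Ochi~\cite{yo} obtained an asymptotically optimal code by varying the length of the flag. Dodis et al.~\cite{dpt} encode and decode $k$ bits online, with overhead $\log k+O(\log\log k)$ and with $O(\log k)$ bits of memory, that is, $k^{O(1)}$ states. Lower bounds on redundancy are known for source encoders with bounded delay~\cite{smfz} or with finitely many states~\cite{merhav}. Yan et al.~\cite{yhz} recently determined the optimal expansion factor of a universal code, with no restriction on memory. We know of no earlier matching bounds for the question studied here.

We prescribe the codeword lengths up to an additive constant, leave the codewords themselves free, and count the states that an automaton visits while reading the codewords of $0,\ldots,n$. In Section~\ref{sec:few} we show that for the lengths $\log n+\lambda\log\log n$ the optimal number of states is asymptotically
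\[
 \frac{\lambda^2}{\lambda-1}\log\log n \quad\text{if } 1<\lambda\le 2,
 \qquad\qquad 4\log\log n \quad\text{if } \lambda\ge 2 .
\]
The lengths of the $\delta$-code are thus a threshold. A larger $\lambda$ saves no memory, and a smaller one costs more.

Section~\ref{sec:main} contains the main result. It says that the memory needed by $S^2(c)$ is inversely proportional to the number of bits by which $c$ can still be improved, when this number is measured by a slowly varying function. In particular, the optimal numbers of states for $S^t(\alpha)$, $t\ge3$, and for the $\omega$-code are asymptotically
\[
 \frac{(\log\log n)^2}{2\log^{(t)} n} \qquad\text{and}\qquad \frac{(\log\log n)^2}{2\log^* n},
\]
where $\log^{(t)}$ is the $t$-fold logarithm. In Section~\ref{sec:all} we show that $o(\log n)$ states suffice for every code, and that no single function which is $o(\log n)$ suffices for all codes.

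The scope of these results should be kept in mind. The lower bounds hold for infinitely many $n$, and apply to every deterministic decoder which reads its input once and stops at the end of the codeword. The upper bounds concern only finding that end, and not computing the encoded number. The codewords attaining them need not satisfy Kraft's inequality with equality.

\section{Definitions} \label{sec:definitions}

Logarithms are to base $2$, and $\NN$ contains zero. Let $L(n)=\lfloor\log(n+1)\rfloor$. Exactly $2^k$ numbers $n$ have $L(n)=k$, and so for every non-negative function $\phi$,
\begin{equation} \label{eq:condense}
 \sum_n 2^{-L(n)}\phi(L(n))=\sum_k\phi(k).
\end{equation}
The \emph{level} of $n$ is $L(L(n))=\log\log n+O(1)$.

We use the terminology of~\cite{filmus}. A \emph{precode} is a non-decreasing function $c\colon\NN\to\NN$ with $\sum_n2^{-c(n)}\le1$, and it is a \emph{code} if the sum equals $1$. We write $d\preceq c$ if $d-c$ is bounded above, and say that $d$ is \emph{better} than $c$ if $d-c$ tends to $-\infty$. For every precode $c$ there is a code $d$ with $d\le c$ pointwise~\cite[Lemma~3.4]{filmus}. The unary code is $\alpha(n)=n+1$, and the \emph{successor} of $c$ is $S(c)(n)=L(n)+c(L(n))$. Thus if $n$ has level $x$, then
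\[ S^2(c)(n)=L(n)+x+c(x). \]

Next we describe the reader.

\begin{definition} \label{def:scanner}
A \emph{scanner} consists of a countable set $V$ of states, an initial state, and a partial transition function $V\times\{0,1\}\to V\cup\{\halt\}$. It \emph{delimits} an injective map $C\colon\NN\to\{0,1\}^*$ if on each input $C(n)$ it reaches $\halt$ exactly upon reading the last bit. Its \emph{size} $s(n)$ is the total number of distinct states visited on the inputs $C(0),\ldots,C(n)$.

An \emph{implementation} of a precode $c$ is a map $C$ with $|C(n)|\le c(n)+O(1)$, together with a scanner delimiting it. We say that $c$ has \emph{state complexity} $f$ if some implementation satisfies $\limsup s(n)/f(n)\le1$, and none satisfies $\limsup s(n)/f(n)<1$.
\end{definition}

A map delimited by a scanner is a prefix code. The scanner may behave arbitrarily on strings which are not codewords, so size is a promise version of automaticity~\cite{sb}. If $d\preceq c$ then every implementation of $d$ implements $c$. Hence a lower bound for $c$ holds for all better codes as well.

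We always discard the states not visited by any codeword. Let $W_x$ be the set of states visited by the codewords of numbers of level at most $x$, and let $m(x)=|W_x|$. If $n$ has level $x$ then $s(n)\le m(x)$, with equality for the last such $n$. It therefore suffices to estimate $m(x)$.

Feeding a scanner with fair random bits produces a random \emph{walk} on $V$, which ends at $\halt$ or at an undefined transition. Let $P$ be its transition matrix, and let $P_U$ be the restriction of $P$ to $U\subseteq V$. The probability that the walk from the initial state reads $C(n)$ is $2^{-|C(n)|}$. Short codewords force the walk to halt at every time scale with noticeable probability.

\begin{lemma} \label{lem:mass}
Let $x\ge2$ and $r\le2^x$. Suppose that $|C(n)|\le L(n)+x+r$ for all $n$ of level $x$. Then the codewords of these numbers whose length lies in $[2^{x-1},2^{x+2}]$ have total probability at least $2^{-r-1}$.
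\end{lemma}
\begin{proof}
On level $x$, the value $k=L(n)$ ranges over the $2^x$ integers in $[2^x-1,2^{x+1}-2]$, so all lengths are at most $2^{x+2}$. Fewer than $2^{2^{x-1}}\le2^{k-1}$ strings are shorter than $2^{x-1}$. Hence each $k$ contributes at least $2^{k-1}\cdot2^{-k-x-r}$.
\end{proof}

Let $B\subseteq V$, $u\notin B$ and $0\le\theta<1$. Start the walk at $u$, kill it when it enters $B$, and also kill it with probability $\theta$ before each step. We denote by $G^B_\theta(u)$ the expected number of visits to $u$, including the initial one, and omit $B$ when it is empty. The number of visits is geometric, and $1/G^B_\theta(u)$ is the probability of not returning to $u$.

Both of our sharp lower bounds count states through the following lemma. It rests on the standard expression of a determinant as a product of Green's functions~\cite[Chapter~9]{ll}.

\begin{lemma} \label{lem:det}
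Consider any scanner delimiting a map $C$, and any $x\in\NN$.
\begin{enumerate}[\upshape(a)]
\item $\det(I-P_{W_x})\ge2^{-m(x)}$.
\item If $u_1,\ldots,u_i\in W_x$ are distinct, then $\prod_{j=1}^iG_0^{\{u_{j+1},\ldots,u_i\}}(u_j)\le2^{m(x)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For finite $U\subseteq V$ let $\Delta(U)=\det(I-P_U)$, with $\Delta(\emptyset)=1$. Every state has a path to $\halt$, so the spectral radius of $P_U$ is less than $1$. By Cramer's rule, for $u\in U$,
\[ \Delta(U\setminus\{u\})/\Delta(U)=G_0^{V\setminus U}(u)\ge1 . \]
Every state of $W_x$ has a path to $\halt$ inside $W_x$. We can therefore order $W_x$ so that each state has a transition to $\halt$ or to an earlier state. Take a finite $U\supseteq W_x$ and remove the states of $W_x$ from it in this order. At each removal the probability of not returning is at least $1/2$, so the ratio above is at most $2$. Hence
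\[ \Delta(U\setminus W_x)/\Delta(U)\le2^{m(x)}. \]
Taking $U=W_x$ gives (a). For (b), evaluate the same quotient by removing $u_i,u_{i-1},\ldots,u_1$ first, drop the remaining ratios, and let $U$ increase to $V$.
\end{proof}

\section{Codes with few states} \label{sec:few}

For real $\lambda>1$, fix a precode $c_\lambda(n)=\log n+\lambda\log\log n+O(1)$. One is obtained by applying $S^2$ to $x\mapsto\lceil(\lambda-1)x\rceil+A$ for a large integer $A$. For $\lambda=2$ we can take the $\delta$-code $S^2(\alpha)$. This section is devoted to the following theorem.

\begin{theorem} \label{thm:few}
For every $\lambda>1$, the precode $c_\lambda$ has state complexity $\kappa(\lambda)\log\log n$, where
\[
 \kappa(\lambda)=\min_{1<\mu\le\lambda}\frac{\mu^2}{\mu-1}=
 \begin{cases}\lambda^2/(\lambda-1)&\text{if }\lambda\le2,\\ 4&\text{if }\lambda\ge2.\end{cases}
\]
\end{theorem}

The constant $4$ is the optimal ratio for deterministic online bidding~\cite{ckny}, and the last step of our proof is the usual argument for that problem. The main work lies in extracting a sequence of bids from an arbitrary scanner.

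The upper bound uses flags of growing length, an idea which appears in~\cite{yo}. In our version a short header announces the flag.

\begin{lemma} \label{lem:flag}
Let $0=b_0<b_1<\cdots$ be integers and let $\ell$ be a precode. There are a map $C$ and a scanner delimiting it such that whenever $n$ has level $x\in[b_i,b_{i+1})$,
\[
 |C(n)|=L(n)+\ell(i)+b_{i+1}+3,\qquad m(x)\le b_1+\cdots+b_{i+1}+2i+1+\ell(i).
\]
\end{lemma}
\begin{proof}
Choose headers of lengths $\ell(0),\ell(1),\ldots$ whose dyadic intervals are consecutive, starting at $0$. The tree of the first $i+1$ headers has $i$ nodes with two children, and all its nodes with one child lie on the path to the last header. So it has at most $i+\ell(i)$ internal nodes.

Let $k=L(n)$ and $f=b_{i+1}+1$. Since $k+1<2^{x+1}\le2^{f-1}$, a union bound shows that at least $2^k$ strings of length $k+1$ do not contain $0^f$. Assign distinct such strings $w$ to the numbers $n$ with $L(n)=k$, and let $C(n)$ be header number $i$ followed by $w10^f$. After this header the scanner counts consecutive zeros, using $f$ states.
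\end{proof}

We turn to the lower bound. For a state $u$ and an integer $y\ge1$, let
\[ h_y(u)=2^{-y}G_{2^{-y}}(u)\le1 . \]
This is roughly the fraction of its first $2^y$ steps that the walk from $u$ spends at $u$. The first step is to find, for each level, a state at which the walk lingers, but not for too long.

\begin{lemma} \label{lem:heavy}
Consider an implementation of $c_\lambda$ with $m(x)=O(x)$. For every large enough $x$ there is a state $u\in W_x$ with $h_x(u)\ge x^{-3}$ and $G_0(u)\le x^22^{\lambda x}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:mass} with $r=(\lambda-1)x+O(1)$. Each codeword that it provides visits some state of $W_x$ at least $N=\lceil2^{x-1}/m(x)\rceil$ times. So there is $u\in W_x$ such that, with probability $\pi=\Omega(2^{-(\lambda-1)x}/x)$, the walk from the initial state visits $u$ at least $N$ times and halts within $2^{x+2}$ steps.

The total number of visits to $u$ takes any given positive value with probability at most $1/G_0(u)$. Hence $\pi\le2^{x+2}/G_0(u)$, and $G_0(u)=O(x2^{\lambda x})$.

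Now kill the walk at rate $\theta=2^{-x}$. It is spared for $2^{x+2}$ steps with probability $\Omega(1)$, so $(1-1/G_\theta(u))^{N-1}=\Omega(\pi)$. Taking logarithms gives $(N-1)/G_\theta(u)=O(x)$, and so $h_x(u)=\Omega(x^{-2})$.
\end{proof}

The second step shows that once the walk has stopped lingering at $u$, the states at which it lingers on longer time scales are separated from $u$.

\begin{lemma} \label{lem:separate}
Let $u\notin B$ and $y\ge1$. Suppose that for each $v\in B$ there is an integer $x>y$ with $h_x(u)\le\frac14h_y(u)h_x(v)$. Then $G_0^B(u)\ge2^{y-1}h_y(u)$.
\end{lemma}
\begin{proof}
Let $\theta=2^{-y}$. Fix $v\in B$ and the corresponding $x$, and let $\theta'=2^{-x}\le\theta/2$. Let $b$ be the probability that the walk from $v$, killed at rate $\theta$, reaches $u$. The matrices $M_\theta=\sum_{t\ge0}(1-\theta)^tP^t$ satisfy the resolvent identity
\[ M_{\theta'}=M_\theta+(\theta-\theta')M_{\theta'}PM_\theta . \]
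Since $v\ne u$, we have $(PM_\theta)(v,u)\ge M_\theta(v,u)=b\,G_\theta(u)$. Therefore
\[ G_{\theta'}(u)\ge M_{\theta'}(v,u)\ge\tfrac\theta2\,G_{\theta'}(v)\,b\,G_\theta(u). \]
This says that $h_x(u)\ge\frac b2h_x(v)h_y(u)$, and so $b\le1/2$.

Consider the walk from $u$, killed at rate $\theta$. Having entered $B$, it is at least as likely never to come back to $u$ as to come back. So the probability that it makes its first return by way of $B$ is at most the probability $1/G_\theta(u)$ that it never returns. Hence $1/G^B_\theta(u)\le2/G_\theta(u)$, and $G_0^B(u)\ge G_\theta^B(u)\ge G_\theta(u)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
For the upper bound, let $\mu=\min(\lambda,2)$ and fix an integer $A\ge1/(\mu-1)$. Apply Lemma~\ref{lem:flag} with $\ell(i)=i+1$, and with $b_i=\lceil\mu^i\rceil+Ai$ for $i\ge1$. For $x\in[b_i,b_{i+1})$ we have $\ell(i)+b_{i+1}\le\mu b_i+O(1)\le\lambda x+O(1)$, so we obtain an implementation of $c_\lambda$. It satisfies
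\[ m(x)\le(1+o(1))\frac{\mu^{i+2}}{\mu-1}\le(\kappa(\lambda)+o(1))x . \]

For the lower bound, suppose that an implementation has $m(x)\le Kx$ for all large $x$. Fix $0<\eps<1/3$ and then a sufficiently large integer $x_1$. Given $x_j$, let $u_j\in W_{x_j}$ be the state provided by Lemma~\ref{lem:heavy}. Let $y_j$ be the largest integer $y$ with $h_y(u_j)\ge2^{-\eps y}$, and let $x_{j+1}=\lceil(1+\eps)y_j\rceil$. The value $y=x_j$ qualifies, and $h_y(u_j)\le2^{-y}G_0(u_j)$. So $y_j$ exists, and $x_j\le y_j\le\frac{\lambda+\eps}{1-\eps}x_j$. Thus
\[ x_j<x_{j+1}\le\Lambda x_j,\qquad\text{where }\Lambda=\frac{(1+2\eps)(\lambda+\eps)}{1-\eps}. \]

Let $l>j$. Then $x_l-y_j\ge\eps x_l/2$. Since $y_j$ is maximal and $x_l$ is large,
\[
 h_{x_l}(u_j)<2^{-\eps x_l}\le\tfrac14\,2^{-\eps y_j}x_l^{-3}\le\tfrac14h_{y_j}(u_j)h_{x_l}(u_l).
\]
In particular $u_j\ne u_l$. Lemma~\ref{lem:separate} gives $G_0^{\{u_{j+1},\ldots,u_i\}}(u_j)\ge2^{(1-\eps)y_j-1}$ for $j\le i$, and then Lemma~\ref{lem:det}(b) gives
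\[
 Kx_i\ge m(x_i)\ge\sum_{j=1}^i\bigl((1-\eps)y_j-1\bigr)\ge(1-3\eps)(x_2+\cdots+x_{i+1}).
\]

Put $T_i=x_2+\cdots+x_i$ and $K'=K/(1-3\eps)$, so that $T_{i+1}\le K'(T_i-T_{i-1})$. Let $\mu=\limsup T_{i+1}/T_i\ge1$. Since $T_{i+1}\le x_2+\Lambda T_i$, we have $\mu\le\Lambda$. Dividing by $T_i$ and passing to the upper limit, we get $\mu\le K'(1-1/\mu)$. Hence $\mu>1$ and $K'\ge\mu^2/(\mu-1)\ge\kappa(\Lambda)$. Letting $\eps\to0$ shows that $K\ge\kappa(\lambda)$.
\end{proof}

\section{Memory and room for improvement} \label{sec:main}

The later codes of Elias are better than every $c_\lambda$, and they call for a finer analysis. Call $g\colon\NN\to[1,\infty)$ \emph{slowly growing} if it is non-decreasing and unbounded, and $g(2x)/g(x)\to1$. Such a function is slowly varying, so $g(x)=x^{o(1)}$, and Karamata's theorem~\cite[\S1.5]{bgt} gives
\begin{equation} \label{eq:karamata}
 \sum_{y\le x}\frac y{g(y)}=(1+o(1))\frac{x^2}{2g(x)} .
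\end{equation}

\begin{theorem} \label{thm:main}
For a precode $c$ and a slowly growing function $g$, the following are equivalent.
\begin{enumerate}[\upshape(a)]
\item $S^2(c)$ has an implementation with $m(x)\le(1+o(1))\,x^2/(2g(x))$.
\item $\sum_x2^{(1-\eps)g(x)-c(x)}<\infty$ for every $\eps>0$.
\item There is a code $d$ with $c(x)-d(x)\ge(1-o(1))g(x)$.
\end{enumerate}
\end{theorem}

The hard part is the implication from (a) to (b), which strengthens Kraft's inequality for readers with little memory. The idea is that a relaxation time $2^y$ of the walk costs $y$ states. A scanner as in (a) can therefore afford such times only for values of $y$ which are about $g$ apart. In between, the probability of halting at a time of order $2^y$ must grow or decay geometrically in $y$. It can never drop below the value required by the code, and so it has to overshoot that value by a factor of about $2^g$.

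We make this precise using the zeros and poles of a rational function. Geometrically spaced zeros and poles play a similar role in Newman's work on rational approximation~\cite{newman}. Fix an integer $a\ge1$. For a level $X$, let $p_t$ be the probability that the walk from the initial state halts at step $t$, having visited only states in $W_X$. Define
\[
 F(\theta)=\sum_{t\ge1}\frac{p_t}{(1+\theta)^{t}},\qquad
 Q(\theta)=\frac{(-\theta)^aF^{(a)}(\theta)}{(a-1)!}=\sum_{t\ge1}\frac{p_t}{\mathrm B(a,t)}\cdot\frac{\theta^a}{(1+\theta)^{t+a}},
\]
where $1/\mathrm B(a,t)=t(t+1)\cdots(t+a-1)/(a-1)!$. The function $q_X(y)=Q(2^{-y})$ of the real variable $y$ is a smoothed probability of halting at a time of order $2^y$. Define $q_\infty$ in the same way, with no restriction on the visited states. The beta integral shows that
\begin{equation} \label{eq:total}
 0\le q_X\le q_\infty,\qquad\int_{-\infty}^\infty q_\infty(y)\,dy\le\frac1{\ln2}.
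\end{equation}

The next lemma limits how long $q_X$ can stay within a narrow range.

\begin{lemma} \label{lem:band}
Fix $a\ge1$, $0<\delta<1$ and a scanner with $m(X)=o(X^2)$. For $\beta>0$ and $H\ge0$, let $T=\{y\in[\delta X,X]:\beta\le q_X(y)\le2^H\beta\}$. Then as $X\to\infty$, uniformly in $\beta$ and $H$,
\[
 \int_Ty\,dy\le\Bigl(1+\frac1a+o(1)\Bigr)(H+2)(m(X)+X)+o(X^2).
\]
\end{lemma}
\begin{proof}
Write $m=m(X)$ and $W=W_X$. The function $F$ is a linear combination of entries of $((1+\theta)I-P_W)^{-1}$. So it is rational, vanishes at infinity, and has denominator
\[ D(\theta)=\det((1+\theta)I-P_W)=\prod_{i=1}^m(\theta+\theta_i). \]
The eigenvalues of $P_W$ lie in the open unit disc, so $\operatorname{Re}\theta_i>0$ and $|\theta_i|<2$. It follows that $Q=\theta^aR/D^{a+1}$ for a polynomial $R$ of degree less than $(a+1)m$. We call $y_\zeta=-\log|\zeta|$ the \emph{scale} of a non-zero complex number $\zeta$, and write $y_i$ for the scale of $\theta_i$.

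We first bound the poles. For $0\le z\le1$ we have $\det(I-zP_W)=\exp(-\sum_{t\ge1}z^t\operatorname{tr}(P_W^t)/t)\le1$. Hence $D(1/m)\le(1+1/m)^m<4$, while $D(0)\ge2^{-m}$ by Lemma~\ref{lem:det}(a). As $|1+w|\ge\max(1,|w|)$ whenever $\operatorname{Re}w\ge0$,
\[
 \sum_i\max(0,y_i-\log m)\le\sum_i\log\Bigl|1+\frac1{m\theta_i}\Bigr|=\log\frac{D(1/m)}{D(0)}\le m+2 .
\]
Since $\log m=o(X)$, this yields
\begin{equation} \label{eq:poles}
 \sum_{i\,:\,y_i\ge\delta X/2}y_i\le(1+o(1))(m+2).
\end{equation}
In particular, only $O(m/X)=o(X)$ of the $y_i$ are at least $\delta X/2$.

Next we bound the zeros. On the circle $|\theta|=3$ the series for $Q$ gives $|Q|=O(1)$, and $|D|\le5^m$, so $|R|\le2^{O(m)}$. Some path of length at most $m$ leads from the initial state to $\halt$ inside $W$, so
\[ R(0)=D(0)^{a+1}\sum_t\frac{p_t}{\mathrm B(a,t)}\ge2^{-(a+2)m}. \]
By Jensen's formula, $\sum_\zeta\max(0,\log(3/|\zeta|))=O(m)$, where $\zeta$ runs over the zeros of $R$ with multiplicity. Hence only $o(X)$ of these zeros have scale at least $\delta X/2$.

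Let $Z$ be the multiset of zeros of $RD^{a+1}$, and let $E(y)=\sum_{\zeta\in Z}2^{-|y-y_\zeta|}$. Call $y$ \emph{regular} if $E(y)\le1/4$. The two counts above give
\[ \int_{\delta X}^XE(y)\,dy=o(X)+O(m2^{-\delta X/2})=o(X). \]
So the irregular points of $[\delta X,X]$ have measure $o(X)$, and they contribute $o(X^2)$ to $\int_Ty\,dy$.

Let $R_0$ be the leading coefficient of $R$, and define the piecewise linear function
\[
 J(y)=\log|R_0|-ay-\sum_{R(\zeta)=0}\min(y,y_\zeta)+(a+1)\sum_i\min(y,y_i).
\]
Let $y$ be regular, and consider the circle $|\theta|=2^{-y}$, which contains no point of $Z$. On it, each factor $\theta-\zeta$ equals the larger in modulus of $\theta$ and $-\zeta$, times a number at distance $2^{-|y-y_\zeta|}$ from $1$. Multiplying and dividing these factors, we find that on the whole circle
\[ Q(\theta)=A\theta^j(1+\eta(\theta)),\qquad|\eta(\theta)|\le\frac1{1-E(y)}-1\le\frac13 . \]
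Here $j=-J'(y)$ is an integer, and $A\ne0$ is a constant with $\log|A|-jy=J(y)$. In particular $|\log q_X(y)-J(y)|\le1$.

Averaging $Q(\theta)\theta^{-j}$ over the circle shows that $\theta^j$ has a non-zero coefficient in the Laurent expansion of $Q$ there. But $F$ also has a Laurent expansion around this circle, and the operator $\theta^a(d/d\theta)^a$ multiplies $\theta^j$ by $j(j-1)\cdots(j-a+1)$. Hence $j\notin\{0,\ldots,a-1\}$. In other words, at every regular point,
\[ J'(y)\ge1\qquad\text{or}\qquad J'(y)\le-a. \]

The points $y_i$ cut $[\delta X,X]$ into intervals, on each of which $J$ is convex. In such an interval, each of the two conditions on $J'$ defines a subinterval. At the regular points of $T$, the value of $J$ lies in $[\log\beta-1,\log\beta+H+1]$. So these points have measure at most $H+2$ in the first subinterval, and at most $(H+2)/a$ in the second. Finally, bound $y$ by the right endpoint of its interval. By~\eqref{eq:poles}, the right endpoints add up to at most $(1+o(1))(m+X)$.
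\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $2^i\le x\le2^{i+1}$ we have $c(2^i)\le c(x)\le c(2^{i+1})$ and $g(x)=(1+o(1))g(2^i)$. So (b) is equivalent to
\begin{equation} \label{eq:dyadic}
 \sum_i2^{\,i+(1-\eps)g(2^i)-c(2^i)}<\infty\quad\text{for every }0<\eps<1.
\end{equation}

Assume (a), and fix $0<\eps<1$. Choose $a\ge2/\eps$ and $\delta=\sqrt\eps/2$. Let $X=2^i$ be large. The terms of~\eqref{eq:dyadic} with $c(X)>X$ have a finite sum because $g(X)=o(X)$, so suppose that $c(X)\le X$.

For $y\in[\delta X,X]$, apply Lemma~\ref{lem:mass} to the level $\lfloor y\rfloor$ with $r=c(X)+O(1)$. It shows that the times $t$ with $1/4\le t2^{-y}\le4$ satisfy $\sum p_t=\Omega(2^{-c(X)})$. For these times, the coefficient of $p_t$ in $Q(2^{-y})$ is at least $8^{-a}e^{-4}/(a-1)!$. Hence $q_X\ge\beta$ on all of $[\delta X,X]$, for some $\beta=\Omega(2^{-c(X)})$.

Apply Lemma~\ref{lem:band} with this $\beta$ and with $H=(1-\eps)g(X)$. Since $(1+1/a)(1-\eps)\le1-\eps/2$, we get
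\[
 \int_Ty\,dy\le\Bigl(1-\frac\eps2+o(1)\Bigr)\frac{X^2}2,\qquad\text{whereas}\qquad
 \int_{\delta X}^Xy\,dy=\Bigl(1-\frac\eps4\Bigr)\frac{X^2}2 .
\]
Thus $[\delta X,X]\setminus T$ has measure at least $\eps X/9$. On this set $q_X>2^H\beta$, and so
\[ \int_{\delta X}^Xq_\infty(y)\,dy=\Omega\bigl(X2^{(1-\eps)g(X)-c(X)}\bigr). \]
Each $y$ belongs to a bounded number of the intervals $[\delta2^i,2^i]$. Summing over $i$ and using~\eqref{eq:total}, we obtain~\eqref{eq:dyadic}, and hence (b).

Assume (b). By~\eqref{eq:dyadic}, if $\eps_i\to0$ slowly enough then the numbers $w_i=2^{\,i+(1-\eps_i)g(2^i)-c(2^i)}$ have a finite sum. The function
\[ \phi(x)=\sum_{i\,:\,2^{i+1}>x}2^{-i}w_i \]
is non-increasing, and $\sum_x\phi(x)=2\sum_iw_i$. So adding a suitable constant to $\lceil-\log\phi\rceil$ gives a precode, and there is a code $d$ below it. For $2^i\le x<2^{i+1}$ we have $\phi(x)\ge2^{-i}w_i$, whence
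\[ d(x)\le c(2^i)-(1-\eps_i)g(2^i)+O(1)\le c(x)-(1-o(1))g(x). \]
This proves (c).

Assume (c). Let $\gamma(x)=\max(1,\min(\lfloor g(x)\rfloor,c(x)-d(x)))$, so that $\gamma(x)=(1+o(1))g(x)$. Apply Lemma~\ref{lem:flag} with
\[ b_{i+1}=b_i+\gamma(b_i),\qquad\ell(i)=1+\min(d(b_i),i+1). \]
Here $\ell$ is a precode since $2^{-\ell(i)}\le\frac12(2^{-d(b_i)}+2^{-i-1})$. For $x\in[b_i,b_{i+1})$,
\[ \ell(i)+b_{i+1}\le b_i+d(b_i)+\gamma(b_i)+1\le x+c(x)+O(1), \]
so we obtain an implementation of $S^2(c)$. It has $m(x)\le\sum_{j<i}b_j+O(x)$. Spread each $b_j$ evenly over the $\gamma(b_j)$ integers $y\in[b_j,b_{j+1})$. Each $y$ receives $(1+o(1))y/g(y)$, and so (a) follows from~\eqref{eq:karamata}.
\end{proof}

\subsection{Elias's codes} \label{sec:elias}
Theorem~\ref{thm:main} reduces the computation of state complexity to a convergence test. Suppose that $g$ is slowly growing, and that
\begin{equation} \label{eq:test}
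 \sum_x2^{\rho g(x)-c(x)}\quad\text{converges for $\rho<1$ and diverges for $\rho>1$.}
\end{equation}
Then (b) holds for $g$, and fails for $\rho g$ whenever $\rho>1$. So $S^2(c)$ has state complexity $x^2/(2g(x))$, where $x$ is the level of $n$.

With indices starting at zero, the lengths of the $\omega$-code are given by $\omega(0)=1$ and $\omega(n)=L(n)+1+\omega(L(n)-1)$.

\begin{corollary} \label{cor:elias}
For each $t\ge3$, the code $S^t(\alpha)$ has state complexity $(\log\log n)^2/(2\log^{(t)}n)$. The code $\omega$ has state complexity $(\log\log n)^2/(2\log^*n)$.
\end{corollary}
\begin{proof}
Let $c=S^{t-2}(\alpha)$ and $g=1+L^{(t-2)}$, where the superscript denotes iteration. Applying~\eqref{eq:condense} $t-2$ times turns the series in~\eqref{eq:test} into $\sum_{j\ge1}2^{(\rho-1)j}$. So~\eqref{eq:test} holds. At the level $x$ of $n$ we have $g(x)=\log^{(t)}n+O(1)$, which gives the first claim.

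For the second, let $g(0)=1$ and $g(n)=1+g(L(n)-1)$. This function is non-decreasing and equals $\log^*n+O(1)$, so it is slowly growing. By~\eqref{eq:condense} and induction, $\sum_{n\,:\,g(n)=j}2^{-\omega(n)}=2^{-j}$. Hence~\eqref{eq:test} holds for $c=\omega$. It also holds for the shifted code $\omega'(x)=1+\omega(\max(x-2,0))$, because $g(x+2)-g(x)$ is bounded. Unfolding the recursion twice shows that for large $n$ of level $x$,
\[ L(n)+x+\omega(x-2)+1\le\omega(n)\le L(n)+x+\omega(x-1)+2 . \]
Thus $S^2(\omega')\preceq\omega\preceq S^2(\omega)$. The two outer codes have the stated complexity, and therefore so does $\omega$.
\end{proof}

\section{Arbitrary codes} \label{sec:all}

The codes considered so far spread their Kraft sum fairly evenly over nearby lengths. A general code can concentrate it on a few lengths, and then the scanner is almost forced to count.

\begin{theorem} \label{thm:all}
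Every precode has an implementation of size $o(\log n)$. Conversely, for every $f\colon\NN\to[1,\infty)$ with $f(n)=o(\log n)$, there is a code all of whose implementations satisfy $\limsup s(n)/f(n)=\infty$.
\end{theorem}

The converse is a short consequence of a result of Norris, Peres and Zhai~\cite[Proposition~1.1]{npz}: in a Markov chain with $N$ states, the probability that a given state is first hit at time $t>N$ is at most $N/t$. The upper bound uses a cycle of states, like the example of Kozma and Zeitouni presented in the same paper.

\begin{proof}
Given a precode $c$, let $w_k=2^{k-c(2^k-1)}$. Since $c$ is monotone, $w_k\le2\sum_{L(n)=k-1}2^{-c(n)}$ for $k\ge1$, and so $\sum_kw_k<\infty$. Choose positive integers $t(x)\to\infty$ such that $\sum_k2^{t(L(k))}w_k<\infty$, and let $\ell_x=\lceil2^{x+1}/t(x)\rceil$. For $0\le j<\ell_x$ put
\[
 v(x,j)=4^{-x}+2^{t(x)}\sum_{\substack{L(k)=x\\k\equiv j\ (\mathrm{mod}\ \ell_x)}}w_k,\qquad v(x)=\sum_jv(x,j).
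\]
Then $\sum_xv(x)<\infty$.

Let $k=L(n)$, $x=L(k)$ and $j=k\bmod\ell_x$. The codeword of $n$ has three parts. The first encodes $x$ by a prefix code of length $-\log v(x)+O(1)=O(x+1)$. The second encodes $j$ by a prefix code of length at most $\log(v(x)/v(x,j))+1$. After contracting nodes with one child, the tree of this code has $\ell_x-1$ internal nodes. The third part carries $k$ bits identifying $n$: first $j$ of them, then the rest in blocks of $\ell_x$ bits, each block preceded by a $1$, and finally a $0$.

There are at most $t(x)$ blocks, so the total length is at most
\[ -\log v(x,j)+k+t(x)+O(1)\le k-\log w_k+O(1)\le c(n)+O(1). \]
A counter with $\ell_x+1$ states scans the third part. Hence $m(x)=O(\sum_{y\le x}(y+\ell_y))=o(2^x)$, which gives $s(n)=o(\log n)$.

For the converse, divide $\NN$ into consecutive intervals of sizes $2^{k_1}<2^{k_2}<\cdots$, and let $c=k_i+i$ on the $i$th interval. This is a code. Let $n_i<2^{k_i+1}$ be the last number in the $i$th interval, and choose each $k_i$ so large that $f(n_i)\le4^{-i}k_i$.

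Given an implementation, restrict its walk to the $s=s(n_i)$ states visited by $C(0),\ldots,C(n_i)$. Add one absorbing state for halting and another for all other exits. By the quoted bound, which is trivial for $t\le s+2$, at most $(s+2)2^t/t$ of these codewords have length $t$. All of them have length at most $K=k_i+i+O(1)$, so
\[ 2^{k_i}\le(s+2)\sum_{t=1}^K\frac{2^t}t=O(s2^K/K). \]
Therefore $s(n_i)=\Omega(2^{-i}k_i)=\Omega(2^if(n_i))$.
\end{proof}

\section{Discussion} \label{sec:discussion}

\textbf{Improving a sequence of codes.} The construction of a code better than a given sequence~\cite[Theorem~3.1]{filmus} preserves effectiveness. No such construction can preserve the number of states, even up to a constant factor. Indeed, each of the precodes $c_{1+1/j}$ has an implementation of size $O(\log\log n)$. Since $\kappa(1+1/j)\to\infty$, Theorem~\ref{thm:few} shows that a code better than all of them has none. Corollary~\ref{cor:elias} shows that from the $\delta$-code onwards, each step in Elias's sequence also multiplies the state complexity by an unbounded factor.

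\textbf{Uniquely decodable codes.} When only lengths matter, the Kraft--McMillan theorem allows one to pass freely between uniquely decodable codes and prefix codes. That passage ignores memory. Our results are about prefix codes, and Lemma~\ref{lem:det}(b) uses the fact that the walk ends together with the codeword. We do not know whether an automaton recognizing a uniquely decodable set which is not prefix-free can beat the constant $4$ in Theorem~\ref{thm:few}.

\end{document}
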